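# Cascaded Reward Processes: Leveraging Coarse Abstractions to Break the Curse of Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

State abstraction and weight clipping both reduce the variance of off-policy evaluation (OPE), and both introduce bias. We determine how small this bias can be when the two are combined. It depends on two numbers: the fraction $\eta\le 1$ of the information hidden inside an abstract state that survives one transition, and the total distribution shift $\Delta$ hidden inside abstract states. We construct an abstract reward process that uses windows of $c$ importance ratios and has bias at most $\sqrt{\Delta/(2\sum_{j=1}^c\eta^{-j})}$. No method based on such windows has a better guarantee, even in the constant.

It follows that an abstraction need not be close to Markov. Suppose action ratios are bounded, the data cover the abstract states, and states that are grouped together have uniformly overlapping next-state distributions. Then polynomially many trajectories suffice, with no assumption of mixing, realizability or coverage of the underlying states. When all abstract states are frequently visited, we find the minimax exponent of the accuracy exactly and that of the horizon to within two. We also show how to use a candidate class containing one such abstraction, at a sample cost logarithmic in the size of the class.

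## 1 Introduction

Off-policy evaluation estimates the expected return of a policy $\pi_e$ from trajectories generated by another policy $\pi_b$. Importance sampling needs no model, but it can require exponentially many trajectories in the horizon $T$ [2, 3]. A tabular model over a few abstract states needs little data. The usual guarantee for such a model, however, asks that merged states have transition laws within about $\varepsilon/T$ of each other, where $\varepsilon$ is the desired accuracy.

Chaudhari, Deshpande, Castro da Silva and Thomas [1] combined the two approaches. Their framework, STAR, fits a Markov reward process over abstract states, called an *abstract reward process* (ARP), using importance weights clipped to the last $c$ steps. In their experiments, crude clusterings and short windows work well. Their analysis of clipping assumes a $c$-th order Markov abstraction and has no finite-sample bound. They leave open which abstractions are good, how long the window should be, and how to choose either from data. We therefore ask: *How much of the curse of horizon can a fixed, coarse, non-Markov abstraction remove?*

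We show that it removes the exponential dependence entirely, provided the dynamics forget a fixed fraction of what the abstraction hides. Ordinary clipping does not achieve this, so a different way of weighting the model is needed.

**Idea Summary:** Clipping restarts the importance weight from the behavior distribution. This creates an error inside each abstract state. The dynamics erase part of that error at every step, but another part moves into the probabilities of the abstract states, where it may never decay.

We keep $c$ weights for each trajectory, one for each age since a restart. At every step, we pull the abstract distribution of each younger weight toward that of the oldest. With the right pull, a restart error shrinks by a factor $\eta$ at every step, while error inherited from the oldest weight is never amplified. A geometric average of the $c$ weights defines the ARP.

**Contributions:**

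1. We give an estimator, Cascade, and bound its bias for every abstraction and window length (Theorem 3.3). The bound is optimal, including its constant (Theorem 3.4).
2. We prove that any abstraction with $\eta<1$ whose states are covered by the data makes OPE polynomial (Theorem 4.1).
3. For action ratios at most $B$, put $\theta=\log B/\log(1/\eta)$. When abstract states are frequently visited, the minimax sample size lies between $T^{\theta}\varepsilon^{-2-2\theta}$ and $T^{\theta+2}\varepsilon^{-2-2\theta}$, up to logarithms. At $\eta=1$ it is exponential in $T$ (Theorems 4.2 and 5.1).
4. We select the abstraction and the window without knowing $\eta$, from candidates that need not be nested (Theorem 4.3).

## 2 Background and Notation

Consider an MDP with times $t=0,\dots,T$ and standard Borel state spaces $\mathcal S_t$. The dynamics and the two Markov policies may depend on $t$. Rewards satisfy $0\le R_t\le r_t$ for constants with $\sum_t r_t\le1$, which covers both average and terminal rewards. We observe $n$ independent trajectories from $\pi_b$ and estimate $J=\mathbb E[\sum_tR_t;\pi_e]$.

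**Assumption 2.1.** The policy $\pi_e$ is absolutely continuous with respect to $\pi_b$. The ratios $\rho_t=\pi_e(A_t\mid S_t)/\pi_b(A_t\mid S_t)$ are observed and are at most $B$.

**Notation:** We write $\mathbb E$ for expectation under $\pi_b$, $\widehat{\mathbb E}$ for the sample average, and $\rho_{s:t}=\prod_{i=s}^t\rho_i$. The laws of $S_t$ under $\pi_e$ and $\pi_b$ are $\mu_t$ and $\beta_t$. The state transition kernel under $\pi_e$ is $P_t$, so $\mu_{t+1}=\mu_tP_t$.

An abstraction $\phi$ consists of maps $\phi_t:\mathcal S_t\to\mathcal Z_t$ with $|\mathcal Z_t|\le K$. We write $Z_t=\phi_t(S_t)$ and call $\phi_t^{-1}(z)$ a *cell*. For a measure $\nu$ on $\mathcal S_t$, the mass of a cell is $\nu(z)$ and the normalized restriction to it is $\nu(\cdot\mid z)$.

### 2.1 Retention and Residual Shift

**Definition 2.2.** The *retention* $\eta(\phi)$ is the least $\eta$ such that
$$
\mathrm{KL}(\nu P_t\,\|\,\nu'P_t)\le\eta\,\mathrm{KL}(\nu\,\|\,\nu')
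$$
for all $t<T$ and all probability measures $\nu,\nu'$ supported on one common cell. The *residual shift* is
$$
\Delta(\phi)=\sum_{t<T}\kappa_t,\qquad \kappa_t=\sum_z\mu_t(z)\,\mathrm{KL}\big(\mu_t(\cdot\mid z)\,\|\,\beta_t(\cdot\mid z)\big).
$$

Data processing gives $\eta(\phi)\le1$ and $\kappa_t\le\mathrm{KL}(\mu_t\|\beta_t)\le t\log B$. Thus $\Delta(\phi)\le T^2\log B$ for every abstraction. If $\mu_t\le C\beta_t$ for all $t$, then $\Delta(\phi)\le T\log C$.

Retention is the strong data-processing constant [4] of the kernel restricted to a cell. This constant is at most the total variation diameter of the kernel [5], so
$$
\eta(\phi)\le\sup\big\{\mathrm{TV}\big(P_t(s,\cdot),P_t(s',\cdot)\big):t<T,\ \phi_t(s)=\phi_t(s')\big\}.\tag{1}
$$
Conversely, $\eta(\phi)=1$ when this supremum equals one [6, Eq. (2)]. Hence $\eta(\phi)<1$ says exactly that merged states have uniformly overlapping next-state laws.

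Nothing is required of states in different cells. For example, take a random walk with standard Gaussian steps, clipped to $[0,K]$, with unit intervals as cells. Its retention is below $0.39$ for every $K$, although its mixing time grows with $K$.

## 3 Cascaded Reward Processes

Clipping alone does not benefit from small retention.

**Proposition 3.1.** For every $\eta\in(0,1)$ and $T\ge3$, there is an MDP with an abstraction satisfying $K=2$, $\eta(\phi)\le\eta$ and $\Delta(\phi)\le1$, on which clipped STAR has asymptotic bias $\sqrt\eta/4$ for every $c<T$. The abstraction is second-order Markov under both policies.

*Proof.* See Appendix B.6. ∎

The example also shows that the clipping guarantee in [1, Theorem 4.3] does not hold as stated. Its proof factors the expectation of a product of two dependent conditional expectations. The unclipped results of [1] are unaffected.

### 3.1 Estimation from Off-Policy Data: A Cascade of Weights

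Fix $\eta\in(0,1]$, an integer $c\ge1$ and a smoothing constant $\tau\ge0$. Put
$$
\Lambda_c=\sum_{j=1}^c\eta^{-j},\qquad \alpha_j=\eta^{-j}/\Lambda_c .
$$
These coefficients sum to one and satisfy
$$
\eta\alpha_{j+1}=\alpha_j,\qquad \eta\alpha_1=1/\Lambda_c,\qquad \alpha_1+(1-\eta)(1-\alpha_1)=\alpha_c.\tag{2}
$$

**Algorithm: Cascade$(\phi,\eta,c,\tau)$.** Each trajectory carries weights $v_t^1,\dots,v_t^c$, with $v_0^j=1$. For $t=0,\dots,T-1$:

1. For each abstract state $z$, compute
$$
\hat x_j=\widehat{\mathbb E}[v_t^j\mathbf 1\{Z_t=z\}],\quad x_j=\hat x_j+\tau,\quad m=x_c,\quad q=\widehat{\mathbb E}[\mathbf 1\{Z_t=z\}]+\tau .
$$
2. For each $z$ and each $j<c$, compute
$$
m_j=\eta x_j+(1-\eta)m,\qquad g_j=(m/m_j)^{(1-\eta)/\eta}.
$$
3. On each trajectory, with these tables evaluated at $Z_t$, set
$$
u_t^1=\frac mq,\qquad u_t^{j+1}=g_jv_t^j+\frac{m_j-g_j\hat x_j}{q}\quad(j<c),\qquad v_{t+1}^j=u_t^j\rho_t\quad(j\le c).
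$$

Output $\hat J=\sum_{t=0}^T\widehat{\mathbb E}[\bar v_t\rho_tR_t]$, where $\bar v_t=\sum_j\alpha_jv_t^j$.

We take $g_j=1$ if $\eta=1$ or $m_j=0$, and we ignore cells with $q=0$. The running time is $O(Tc(n+K))$.

The inequality $x_j^\eta m^{1-\eta}\le m_j$ gives $g_jx_j\le m_j$, so all weights are nonnegative. Since $m_j\ge(1-\eta)m$,
$$
g_j\le G:=(1-\eta)^{-(1-\eta)/\eta}\le e,\tag{3}
$$
where $G=1$ at $\eta=1$.

**Cascade Builds an ARP:** Take $\tau=0$ and let $\bar u_t=\sum_j\alpha_ju_t^j$. By (2), $\bar u_t$ and $\bar v_t$ give each cell the same empirical mass. Therefore $\hat J$ is the return computed from the empirical initial distribution and the tables
$$
\widehat{\mathrm P}_t(z,z')=\frac{\widehat{\mathbb E}[\bar u_t\rho_t\mathbf 1\{Z_t=z,Z_{t+1}=z'\}]}{\widehat{\mathbb E}[\bar u_t\mathbf 1\{Z_t=z\}]},\qquad
\widehat{\mathrm R}_t(z)=\frac{\widehat{\mathbb E}[\bar v_t\rho_tR_t\mathbf 1\{Z_t=z\}]}{\widehat{\mathbb E}[\bar v_t\mathbf 1\{Z_t=z\}]}.
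$$
The rows of $\widehat{\mathrm P}_t$ sum to one in the population. The model has at most $K$ states per step, whatever the value of $c$.

### 3.2 The Optimal Bias of a Window

Let $J_c$ be the output of Cascade with $\tau=0$ and with $\mathbb E$ in place of $\widehat{\mathbb E}$.

**Theorem 3.3.** For every MDP satisfying Assumption 2.1, every abstraction with $\eta(\phi)\le\eta$ and every $c\ge1$,
$$
|J_c-J|\le\sqrt{\frac{\Delta(\phi)}{2\Lambda_c}} .
$$

*Proof.* See Appendix B.1. ∎

The squared bias decays like $\eta^c$ when $\eta<1$. With $\eta=1$, which is valid for every abstraction, it is at most $\Delta(\phi)/(2c)$.

The value $J_c$ depends only on the laws of $c+1$ consecutive triples $(Z_t,\rho_t,R_t)$. The same is true of clipped importance sampling, clipped STAR and $c$-th order abstract models. No function of these laws has a better guarantee.

**Theorem 3.4.** Fix $\eta\in(0,1]$, $c\ge1$, $B\ge2$ and $b\in(0,1/2]$. There are two MDPs, with common policies satisfying Assumption 2.1 and a common abstraction with $K=2$, such that:

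- both have retention at most $\eta$ and the same residual shift $\Delta>0$;
- any $c+1$ consecutive triples $(Z_t,\rho_t,R_t)$ have the same law in both under $\pi_b$;
- their values differ by at least $2(1+b^2)^{-1/2}\sqrt{\Delta/(2\Lambda_c)}$.

*Proof.* See Appendix B.5. ∎

Any function of the window laws errs by at least half this difference on one of the two MDPs. Letting $b\to0$ shows that the constant in Theorem 3.3 is optimal.

## 4 Off-Policy Evaluation with Cascades

Theorem 3.3 suggests the window length
$$
h=\min\{c\ge1:\Lambda_c\ge\Delta(\phi)/\varepsilon^2\},
$$
which we call the *effective horizon*. The next theorem shows that $h$ replaces $T$ in the exponential cost of importance sampling. Coverage is required only for abstract states.

**Theorem 4.1.** Let $\varepsilon,\delta\in(0,1/2]$. Suppose Assumption 2.1 holds, $\eta(\phi)\le\eta$, $\Delta(\phi)\le\varepsilon^2\Lambda_c$, and $\mu_t(z)\le C\beta_t(z)$ for all $t,z$. Run Cascade with $\tau=\varepsilon^2/(12KCT)$. There is a universal constant $C_0$ such that, if
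$$
n\ge C_0\,B^{c+1}G^{2c}\,c^5K\Big(\frac{KCT}{\varepsilon^2}\Big)^{6}\log\frac{2KCTB}{\varepsilon\delta},\tag{4}
$$
then $|\hat J-J|\le5\varepsilon$ with probability at least $1-\delta$.

*Proof.* See Appendix B.2. ∎

For $\eta<1$, the least $c$ with $\Lambda_c\ge T^2\log B/\varepsilon^2$ is always admissible. It satisfies
$$
(BG^2)^c\le e^2B\,\max\{1,\,T^2\log B/\varepsilon^2\}^{(\log B+2\log G)/\log(1/\eta)} .
$$
Thus, **for fixed $B$ and $\eta<1$, the sample size is polynomial in $T$, $K$, $C$ and $1/\varepsilon$**, and the degree does not depend on $K$. The density ratio $d\mu_t/d\beta_t$ may be exponentially large, and the chain need not mix.

### 4.1 Sharp Exponents: Leveraging Frequently Visited States

When no abstract state is rare, the multipliers $g_j$ approach one quickly as $j$ grows. This removes the factor $G^{2c}$. Recall that $\theta=\log B/\log(1/\eta)$.

**Theorem 4.2.** Fix $\eta\in(0,1)$, $B\ge1$ and $p_0,\kappa>0$. Suppose Assumption 2.1 holds, $\eta(\phi)\le\eta$, and for all $t,z$ we have $\kappa_t\le\kappa$ and $\mu_t(z),\beta_t(z)\ge p_0$. Then Cascade, with $\tau=0$ and a suitable $c=O(\log(T/\varepsilon))$, has error at most $\varepsilon$ with probability at least $1-\delta$ using
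$$
n=\widetilde O\big(T^{\theta+2}\,\varepsilon^{-2-2\theta}\big)
$$
trajectories. The notation hides constants depending on $(\eta,B,p_0,\kappa)$ and powers of $\log(T/(\varepsilon\delta))$.

*Proof.* See Appendix B.3. ∎

### 4.2 Finding an Abstraction

Let $\Phi$ be a finite class of abstractions, each with at most $K$ states per step. Write $\phi\times\phi'$ for the common refinement of two candidates, and $\hat J_{\phi,\phi'}$ for the output of Cascade on it. Following the pairwise comparison idea of Xie and Jiang [7], select
$$
\hat\phi\in\arg\min_{\phi\in\Phi}\ \max_{\phi'\in\Phi}\ |\hat J_{\phi,\phi}-\hat J_{\phi,\phi'}| .
$$

**Theorem 4.3.** Suppose Assumption 2.1 holds and $\mu_t\le C\beta_t$ as measures. Suppose some $\phi^*\in\Phi$ has $\eta(\phi^*)\le\eta$ and $\Delta(\phi^*)\le\varepsilon^2\Lambda_c$. Take $\tau$ and $n$ as in Theorem 4.1, with $K^2$ in place of $K$ and $\delta/|\Phi|$ in place of $\delta$. Then $|\hat J_{\hat\phi,\hat\phi}-J|\le15\varepsilon$ with probability at least $1-\delta$.

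Moreover, $(\eta,c)$ can be chosen without knowing any retention or residual shift. If $\eta^*=\min_{\phi\in\Phi}\eta(\phi)<1$, this choice gives the same guarantee once
$$
n\ge\mathrm{poly}(T,K,C,1/\varepsilon)\,\log(|\Phi|/\delta),
$$
where the polynomial depends only on $B$ and $\eta^*$.

*Proof.* See Appendix B.4. ∎

Nothing is assumed about the other candidates.

## 5 Lower Bounds

The following bounds apply to all estimators, including those that use entire trajectories and the underlying states. Let $\mathcal M(\eta,B,T)$ be the class of finite MDPs, with policies and an abstraction, that satisfy Assumption 2.1 and
$$
K=2,\quad \eta(\phi)\le\eta,\quad \mu_t\le3\beta_t,\quad \kappa_t\le1,\quad \mu_t(z),\beta_t(z)\ge1/4 .
$$
Call an estimator *$\varepsilon$-accurate* on a class if, on each member, its error is at most $\varepsilon$ with probability at least $3/4$.

**Theorem 5.1.** Let $B\ge2$.

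(a) Let $\eta\in(0,1]$, $1\le c<T$ and $\varepsilon\le\eta^{c/2}/8$. An estimator that is $\varepsilon$-accurate on the members of $\mathcal M(\eta,B,T)$ with $\Delta(\phi)\le10\varepsilon^2\Lambda_c$ needs $n\ge B^c/(100\varepsilon^2)$.

(b) Let $\eta\in(0,1)$, $\varepsilon\le\sqrt\eta/8$ and $T\ge1+\log(\varepsilon^{-2})/\log(1/\eta)$. An estimator that is $\varepsilon$-accurate on $\mathcal M(\eta,B,T)$ needs
$$
n\ge\frac{C_{\eta,B}}{\varepsilon^2}\Big(\frac{T}{\varepsilon^2\log(T/\varepsilon)}\Big)^{\theta},
$$
where $C_{\eta,B}>0$ depends only on $\eta$ and $B$.

*Proof.* See Appendix B.5. ∎

Part (a) shows that the exponential dependence on the window in (4) is necessary. With $\eta=1$ and $c=T-1$, it gives a bound exponential in $T$. So these classes admit polynomial sample complexity if and only if $\eta<1$. Part (b) matches Theorem 4.2 up to logarithms and a factor $T^2$.

## 6 Related Work

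The closest work is STAR [1], from which we take the use of clipped importance weights inside an abstract model. Other analyses of abstraction for OPE assume exact invariance or Markov conditions [8, 9]. Jiang, Kulesza and Singh [10] select among nested abstractions, with an error that includes the approximation error of the abstract model. In our setting a fixed imperfect abstraction supports arbitrary accuracy.

Marginalized importance sampling avoids long products of ratios by estimating state density ratios [3, 11, 12]. With $c=1$ and $\tau=0$, Cascade is the recursion of Xie, Ma and Wang [11] applied to abstract states. Recent methods remove Bellman completeness under realizability of the value function [13] or the occupancy ratio [14]. In particular, van der Laan and Kallus [14] analyze the forward Bellman recursion by KL contraction, and our case $c=1$ is a tabular analogue of that argument. We require neither function to be approximately constant on cells.

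Hu and Wager [15] find the minimax rate for clipped importance sampling when the entire chain mixes. We assume contraction only within cells, so errors can persist through the whole episode. SOPE [16] combines a window of ratios with a separately supplied density ratio. Hallak and Mannor [17] average multi-step updates of density ratios. Finite-memory approximations of partially observed processes use filter stability to justify models on windows of observations [18], and such models have about $K^c$ states. Polynomial OPE bounds for partially observed processes are also known under belief and outcome coverage conditions [19], which we do not assume.

Splitting relative entropy into a coarse part and a within-cell part is standard in the study of coarse-grained dynamics [20, 21]. Rescaling within cells also appears in iterative aggregation/disaggregation [22]. Our lower bounds hide a small latent state behind random labels, as in [23, 24]. The new ingredients are the update in Section 3.1, its exact bias bound, and the resulting sample complexity bounds.

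## 7 Discussion and Conclusion

Retention and residual shift determine how long an importance sampling window must be. Any retention below one makes that length logarithmic in $T/\varepsilon$. An abstraction therefore only has to resolve the dynamics at a fixed scale, and it need not be refined as the horizon or the accuracy increases.

The results have several limitations. A factor $T^2$ separates Theorems 4.2 and 5.1(b), and we have not optimized the polynomial in (4). The action ratios must be known. Deterministic dynamics typically have retention one, so our bounds help there only when the residual shift is small. Finally, the selection rule enumerates pairs of candidates, and an efficient search over large classes remains open.

## A Preliminaries

**Relative Entropy for Finite Measures.** Let $d(p,x)=p\log(p/x)-p+x$, with $d(0,x)=x$. For a probability measure $\mu$ and a finite measure $\nu$ of total mass $|\nu|$, put
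$$
D(\mu\|\nu)=\int\log\frac{d\mu}{d\nu}\,d\mu-1+|\nu|,\qquad a(\nu)=\sum_zd(\mu(z),\nu(z)).
$$
The divergence $D$ is convex in $\nu$, obeys data processing, and equals KL when $|\nu|=1$. The quantity $a$ depends only on cell masses, so we also apply it to tables indexed by $z$. The chain rule reads
$$
D(\mu\|\nu)=a(\nu)+\sum_z\mu(z)\,\mathrm{KL}\big(\mu(\cdot\mid z)\,\|\,\nu(\cdot\mid z)\big).\tag{5}
$$
Taylor's theorem gives $(p-x)^2\le2\max(p,x)\,d(p,x)$. Applying this to densities and using Cauchy–Schwarz gives $\|\mu-\nu\|_1^2\le2(1+\|\mu-\nu\|_1)D(\mu\|\nu)$. Hence
$$
\|\mu-\nu\|_1\le2D(\mu\|\nu)+\sqrt{2D(\mu\|\nu)}.\tag{6}
$$

**Lemma A.1.** If $\eta(\phi)\le\eta\le1$, then for every finite measure $\lambda$ on $\mathcal S_t$,
$$
D(\mu_{t+1}\|\lambda P_t)\le\eta D(\mu_t\|\lambda)+(1-\eta)a(\lambda).
$$

*Proof.* By data processing, the left side is at most the divergence between the joint measures of $(Z_t,S_{t+1})$. That divergence equals
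$$
a(\lambda)+\sum_z\mu_t(z)\,\mathrm{KL}\big(\mu_t(\cdot\mid z)P_t\,\|\,\lambda(\cdot\mid z)P_t\big).
$$
Apply Definition 2.2 and then (5). ∎

**Uniform Convergence.** For $t\ge1$, unrolling the algorithm writes each $v_t^j$ as
$$
v=\sum_{k=1}^{\min(c,t)}\Big[w_k(Z_{t-k})\prod_{i=1}^{k-1}\gamma_i(Z_{t-i})\Big]\rho_{t-k:t-1}.\tag{7}
$$
Here the $\gamma_i$ are multipliers $g_j$ with distinct indices $j$. Each $w_k$ is one of the additive terms in step 3, a time-zero weight $u_0^j$, or zero.

For $W\ge1$, let $\mathcal V_t(W)$ contain the constant $1$ and all functions (7) such that $w_k\in[0,W]$, $\gamma_i\in[0,e]$, and every bracket is at most $W$.

**Lemma A.2.** Let $\chi\in(0,1)$. There is a universal constant $C_1$ such that, if
$$
n\ge C_1\,c^4KW^2B^{c+1}\chi^{-2}\log\frac{2cKTBW}{\chi\delta},
$$
then the following holds with probability at least $1-\delta$. For all $t$, all $z$ and all $v\in\mathcal V_t(W)$,
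$$
\big|(\widehat{\mathbb E}-\mathbb E)[v\mathbf 1\{Z_t=z\}]\big|\le\chi,\qquad \big|(\widehat{\mathbb E}-\mathbb E)[v\rho_tR_t]\big|\le\chi r_t .
$$

*Proof.* Let $f$ be $v\mathbf 1\{Z_t=z\}$, or $v\rho_tR_t/r_t$ when $r_t>0$. Products of consecutive ratios have mean one. Hence $0\le f\le cWB^{c+1}$ and $\mathbb Ef\le cW$, so $\mathbb Ef^2\le c^2W^2B^{c+1}$.

There are at most $2cK$ table entries. Changing each by at most $s$, within its range, changes $f$ by at most $sc^2We^cB^{c+1}$. Each class therefore has an internal sup-norm $\chi/4$-net with log-cardinality $O(c^2K\log(2cBW/\chi))$. Apply Bernstein's inequality at accuracy $\chi/2$ to every net point, and take a union bound over the at most $(T+1)(K+1)$ classes. ∎

## B Proofs of Theoretical Results

### B.1 The Entropy Recursion

Freeze the tables computed by the algorithm. The weights then become functions of a trajectory. Evaluate them on an independent trajectory to define the measures
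$$
\nu_t^j=\mathbb E[v_t^j\mathbf 1\{S_t\in\cdot\}],\qquad \lambda_t^j=\mathbb E[u_t^j\mathbf 1\{S_t\in\cdot\}].
$$
The weight $u_t^j$ depends only on the history up to $S_t$. The Markov property therefore gives $\nu_{t+1}^j=\lambda_t^jP_t$. On each cell,
$$
\lambda_t^1=\frac mq\,\beta_t,\qquad \lambda_t^{j+1}=g_j\nu_t^j+\frac{m_j-g_j\hat x_j}{q}\,\beta_t.\tag{8}
$$
Put $D_t^j=D(\mu_t\|\nu_t^j)$ and $F_t=\sum_j\alpha_jD_t^j$. Since $\mu_0=\beta_0$, we have $F_0=0$.

Let $\bar\nu_t=\sum_j\alpha_j\nu_t^j$, and let $f_t(s)\in[0,r_t]$ be the mean reward at $s$ under $\pi_e$. Convexity and the Markov property give
$$
D(\mu_t\|\bar\nu_t)\le F_t,\qquad \mathbb E[\bar v_t\rho_tR_t]=\int f_t\,d\bar\nu_t,\qquad J=\sum_t\int f_t\,d\mu_t.\tag{9}
$$
It remains to control $F_t$.

**Lemma B.1.** Suppose all $D_t^j$ are finite, and all $x_j$ and $q$ are positive on cells with $\mu_t(z)>0$. Write $\ell_j=\lambda_t^{j+1}(z)$. Define $E_0=a(\lambda_t^1)-a(\nu_t^c)$ and, for $1\le j<c$,
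$$
E_j=(1-\eta)\big[a(m)-a(\nu_t^c)\big]+\sum_z\Big\{\ell_j-m_j+\eta\big(x_j-\nu_t^j(z)\big)-(1-\eta)\mu_t(z)\log\frac{\ell_j}{m_j}\Big\}.
$$
Then
$$
D_{t+1}^1\le D_t^c+\eta\kappa_t+E_0,\qquad D_{t+1}^{j+1}\le\eta D_t^j+(1-\eta)D_t^c+E_j,\tag{10}
$$
and
$$
F_{t+1}\le F_t+\frac{\kappa_t}{\Lambda_c}+\sum_{j=0}^{c-1}\alpha_{j+1}E_j.\tag{11}
$$

*Proof.* Within each cell, $\lambda_t^1$ is proportional to $\beta_t$. Lemma A.1 and (5) give $D_{t+1}^1\le a(\lambda_t^1)+\eta\kappa_t$. Since $a(\nu_t^c)\le D_t^c$, the first inequality in (10) follows.

By (8), $\lambda_t^{j+1}\ge g_j\nu_t^j$ on each cell. Writing $p=\mu_t(z)$, we obtain
$$
D(\mu_t\|\lambda_t^{j+1})\le D_t^j+\sum_z\big[-p\log g_j+\ell_j-\nu_t^j(z)\big].
$$
The multiplier satisfies $-\eta\log g_j=(1-\eta)\log(m_j/m)$. Lemma A.1 therefore bounds $D_{t+1}^{j+1}-\eta D_t^j$ by the sum over $z$ of
$$
\begin{aligned}
&(1-\eta)p\log\frac{m_j}{m}+\eta\big(\ell_j-\nu_t^j(z)\big)+(1-\eta)d(p,\ell_j)\\
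&\qquad=(1-\eta)d(p,m)-(1-\eta)p\log\frac{\ell_j}{m_j}+\ell_j-\eta\nu_t^j(z)-(1-\eta)m .
\end{aligned}
$$
Substitute $(1-\eta)m=m_j-\eta x_j$ in the last term and use $a(\nu_t^c)\le D_t^c$. This gives the second inequality in (10).

Finally, multiply the inequalities in (10) by $\alpha_1$ and $\alpha_{j+1}$ respectively, and add them. By (2), the coefficient of $\kappa_t$ is $1/\Lambda_c$, and the coefficient of $D_t^j$ is $\alpha_j$ for every $j\le c$. ∎

**Proof of Theorem 3.3.** In the population version, $x_j=\hat x_j=\nu_t^j(z)$ and $q=\beta_t(z)$. By (8), $\lambda_t^1(z)=m=\nu_t^c(z)$ and $\ell_j=m_j$. So all the measures have total mass one, and every $E_j$ vanishes.

The hypotheses of Lemma B.1 hold by induction, because a finite $D_t^j$ forces $\nu_t^j(z)>0$ wherever $\mu_t(z)>0$. Summing (11) gives $F_t\le\Delta(\phi)/\Lambda_c$ for all $t$. By (9) and Pinsker's inequality,
$$
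|J_c-J|\le\sum_tr_t\,\mathrm{TV}(\mu_t,\bar\nu_t)\le\sqrt{\Delta(\phi)/(2\Lambda_c)}.\qquad∎
$$

### B.2 Polynomial Sample Complexity

**Proof of Theorem 4.1.** Apply Lemma A.2 with $\chi=\tau^2$ and $W=3G^c/\tau$. Condition (4) supplies the required sample size. Work on the event of that lemma, and note that $\tau\le1/48$.

We prove by induction on $t$ that $v_t^j\in\mathcal V_t(W)$ and $|\nu_t^j|\le1+2K\tau t$. Both hold at $t=0$. If they hold up to time $t$, then
$$
|\hat x_j-\nu_t^j(z)|\le\chi,\qquad \beta_t(z)\le q\le\beta_t(z)+2\tau .
$$
Using (8), $g_j\le3$ and $m_j\ge\tau$, we get
$$
\frac{\beta_t(z)}q\,m_j(1-3\tau)\le\frac{\beta_t(z)}q\Big(m_j+g_j\big(\nu_t^j(z)-\hat x_j\big)\Big)\le\ell_j\le m_j+3\chi.\tag{12}
$$
Also $\lambda_t^1(z)\le m$. The largest total mass thus grows by at most $K(\tau+4\chi)\le2K\tau$.

All $x_j$ are at most $2$. So the additive terms in step 3 are at most $2/\tau$, and the time-zero weights are at most $e+2/\tau\le3/\tau$. By (3) and (7), $v_{t+1}^j\in\mathcal V_{t+1}(W)$. This completes the induction.

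We next bound the errors in Lemma B.1. Abstract coverage gives
$$
\mu_t(z)\log\frac q{\beta_t(z)}\le\frac{\mu_t(z)}{\beta_t(z)}\big(q-\beta_t(z)\big)\le2C\tau .
$$
Since $\nu_t^c(z)\le m\le\nu_t^c(z)+2\tau$, we have $a(m)-a(\nu_t^c)\le2K\tau$. These two bounds give $E_0\le2K\tau+2KC\tau$.

By (12) and $-\log(1-3\tau)\le6\tau$, each term in braces in $E_j$ is at most
$$
3\chi+(\tau+\chi)+2C\tau+6\tau\mu_t(z).
$$
Hence $E_j\le12KC\tau=\varepsilon^2/T$ for every $j\ge0$. Summing (11) gives $F_t\le2\varepsilon^2$. By (6), (9) and Lemma A.2,
$$
|\hat J-J|\le4\varepsilon^2+2\varepsilon+\chi\le5\varepsilon.\qquad∎
$$

### B.3 Sharp Exponents

**Proof of Theorem 4.2.** Constants in $O(\cdot)$ depend only on $(\eta,B,p_0,\kappa)$. There are at most $1/p_0$ cells at each time.

Let $c$ be the least positive integer with $\Lambda_c\ge T\kappa/\varepsilon^2$. Assume for now that $\varepsilon$ is below a sufficiently small constant and that $c\sqrt\varepsilon\le1$. Put $\chi=\varepsilon/(MT)$ and work on the event of Lemma A.2. The constants $M\ge1$ and $W$ are chosen below.

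We prove by induction on $t$ that
$$
v_t^j\in\mathcal V_t(W),\qquad F_t\le\sum_{s<t}\frac{\kappa_s}{\Lambda_c}+\frac{t\varepsilon^2}T,\qquad D_t^j\le\kappa\eta^j+\varepsilon.\tag{13}
$$
These statements hold at $t=0$. Suppose they hold up to time $t$, and put $\omega_j=\|\mu_t-\nu_t^j\|_1+\varepsilon$.

*The tables are close to their limits.* We have $F_t\le2\varepsilon^2$. Since $\alpha_c\ge1-\eta$, it follows that $D_t^c=O(\varepsilon^2)$. By (6), (2) and Jensen's inequality,
$$
\omega_j=O(\eta^{j/2}+\sqrt\varepsilon),\qquad \omega_c=O(\varepsilon),\qquad \sum_{j<c}\alpha_{j+1}\omega_j=O(\varepsilon).\tag{14}
$$
Thus $x_j=\mu_t(z)+O(\omega_j)$ and $m=\mu_t(z)+O(\varepsilon)$. In particular, $m,q\ge p_0/2$, $m_j\ge(1-\eta)p_0/2$, and all these quantities are bounded above. On this region $g_j$ is a Lipschitz function of $(x_j,m)$ that equals one when $x_j=m$. Therefore
$$
g_j=1+O(\omega_j),\qquad m_j-g_jx_j=O(\omega_j),\qquad \mu_t(z)/m_j=1+O(\omega_j).\tag{15}
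$$

*The first-order sampling errors cancel.* Let $\xi=\nu_t^j(z)-x_j$ and $\xi'=\beta_t(z)/q-1$. Both are $O(\chi)$. By (8) and (15),
$$
\ell_j-m_j=g_j\xi+(m_j-g_jx_j)\xi'=\xi+O(\chi\omega_j).
$$
Since $\chi\le\omega_j$, a Taylor expansion also gives $\mu_t(z)\log(\ell_j/m_j)=\xi+O(\chi\omega_j)$. The term in braces in $E_j$ therefore equals
$$
\xi-\eta\xi-(1-\eta)\xi+O(\chi\omega_j)=O(\chi\omega_j).
$$
The numbers $m$, $\lambda_t^1(z)$ and $\nu_t^c(z)$ lie within $O(\chi)$ of one another and within $O(\varepsilon)$ of $\mu_t(z)$. On that range, $d(\mu_t(z),\cdot)$ has derivative $O(\varepsilon)$. Hence $E_0=O(\chi\varepsilon)$ and $E_j=O(\chi\omega_j)$.

*Closing the induction.* By (14), the error term in (11) is $O(\chi\varepsilon)$. It is at most $\varepsilon^2/T$ for large $M$, which gives the second statement in (13). By (10),
$$
D_{t+1}^1\le\kappa\eta+O(\varepsilon^2),\qquad D_{t+1}^{j+1}\le\kappa\eta^{j+1}+\eta\varepsilon+O(\varepsilon^2+\varepsilon/M).
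$$
This gives the third statement for small $\varepsilon$ and large $M$. By (14) and (15), each bracket in (7) is at most
$$
O(1)\exp\Big(O\Big(\sum_{j\le c}\eta^{j/2}+c\sqrt\varepsilon\Big)\Big)=O(1).
$$
This bound does not depend on $W$, so we take it as $W$. The first statement in (13) follows.

As in Appendix B.2, the error is at most $5\varepsilon$. Since $B^c=O((T/\varepsilon^2)^\theta)$, Lemma A.2 requires $n=\widetilde O(T^{\theta+2}\varepsilon^{-2-2\theta})$.

For general $\varepsilon\le1/2$, apply this argument with $\varepsilon/(M'\log^2(2T/\varepsilon))$ in place of $\varepsilon$, where $M'$ is a large constant. Both preliminary assumptions then hold, and the error is at most $\varepsilon$. The sample size changes only by logarithmic factors. ∎

### B.4 Selecting an Abstraction

**Proof of Theorem 4.3.** Refining an abstraction cannot increase its retention, because fewer pairs of measures share a cell. It cannot increase the residual shift either. Indeed, $\kappa_t=\mathrm{KL}(\mu_t\|\beta_t)-a(\beta_t)$ by (5), and refinement can only increase $a(\beta_t)$.

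Theorem 4.1 therefore applies to every $\phi^*\times\phi'$. With probability at least $1-\delta$, all the estimates $\hat J_{\phi^*,\phi'}$ are within $5\varepsilon$ of $J$. The selection criterion is then at most $10\varepsilon$ at $\phi^*$, and hence also at $\hat\phi$. Since $\hat J_{\hat\phi,\phi^*}=\hat J_{\phi^*,\hat\phi}$,
$$
|\hat J_{\hat\phi,\hat\phi}-J|\le|\hat J_{\hat\phi,\hat\phi}-\hat J_{\hat\phi,\phi^*}|+|\hat J_{\phi^*,\hat\phi}-J|\le15\varepsilon .
$$

For the second claim, let $c$ be the largest integer that satisfies the sample size condition with $e$ in place of $G$. Let $\eta$ be the largest number in $(0,1]$ with $\sum_{j\le c}\eta^{-j}\ge T\log C/\varepsilon^2$. Every candidate then has $\Delta(\phi)\le\varepsilon^2\Lambda_c$.

Put $\eta_0=\max(\eta^*,1/2)$, and let $c_0$ be the least positive integer with $\eta_0^{-c_0}\ge T\log C/\varepsilon^2$. If $n$ suffices for the window $c_0$, then $c\ge c_0$. Hence $\eta\ge\eta_0\ge\eta^*$, and the first claim applies. The sample size required for $c_0$ has the stated polynomial form. ∎

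### B.5 Lower Bounds

**The Construction.** There are two actions. The evaluation policy always takes action $1$. The behavior policy takes action $1$ with probability $1/B$ and action $0$ otherwise.

The state is $(Y,X)$, with $Y\in\{\pm1\}$ and $X\in\{-1,0,1\}$, and the abstraction is $Y$. At each time we include only the values of $X$ that can occur then. Initially $Y$ is uniform and $X=0$.

Fix a sign $\sigma$, a number $b\in(0,1/2]$, and integers $1\le c_1\le c$ and $N\ge1$ with $N(c+1)\le T$. An episode has $N$ rounds, followed by idle steps. Each round consists of transitions $k=0,\dots,c$, all using fresh randomness.

- At $k=0$, $X$ becomes a random sign. Its mean is $\sigma b$ under action $1$ and $-\sigma b/(B-1)$ under action $0$.
- At each $k\ge1$, action $0$ first multiplies $X$ by a uniform sign. Under either action, $X$ is then multiplied by a sign of mean $\sqrt\eta$ if $k\le c_1$, and by a Bernoulli$(\eta)$ variable if $k>c_1$.
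- At the end of transition $c$, a nonzero $X$ overwrites $Y$. Then $X$ is reset to $0$.

The only reward is $R_T=(1+Y_T)/2$. A round overwrites $Y$ with probability $s=\eta^{c-c_1}$, whatever the actions. Hence
$$
J=\frac12+\frac\sigma2\,b\,\eta^{c_1/2}\big(1-(1-s)^N\big).\tag{16}
$$

These MDPs have retention at most $\eta$:

- At $k=0$ and at idle steps, each cell has a single state.
- For $1\le k\le c_1$, the kernel on a cell is a binary symmetric channel with correlation $\sqrt\eta$. Its strong data-processing constant is $\eta$ [4].
- For $k>c_1$, the total variation diameter of a cell is at most $\eta$, so (1) applies.

Under both policies, $X_t$ and $Y_t$ are independent, and $\Pr(X_t=0)$ is the same. Under $\pi_b$, both variables are symmetric. Under $\pi_e$, the mean of $Y_t$ and the mean of $X_t$ given $X_t\ne0$ lie in $[-1/2,1/2]$. Thus $\mu_t\le\frac94\beta_t$, $\kappa_t\le\log\frac32$, and all cell probabilities are at least $1/4$. The MDPs belong to $\mathcal M(\eta,B,T)$.

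**Proof of Theorem 3.4.** Take $N=1$, $c_1=c$ and $T=c+1$. The relative entropy of a sign with mean $y$ from a uniform sign is
$$
\sum_{i\ge1}\frac{y^{2i}}{2i(2i-1)}\le\frac{y^2}2(1+y^2).
$$
Under $\pi_e$, $X_t$ has mean $\sigma b\eta^{(t-1)/2}$ for $1\le t\le c$. So both signs $\sigma$ give the same residual shift, and
$$
0<\Delta\le\tfrac12(1+b^2)\,b^2\eta^c\Lambda_c.\tag{17}
$$
By (16), the two values differ by $b\eta^{c/2}$. By (17), this is at least the claimed amount.

There are two windows of length $c+1$. The window of times $0,\dots,c$ shows only the actions and the initial $Y$. For the window $1,\dots,c+1$, note that $X_1$ is uniform under $\pi_b$ and that later transitions do not involve $\sigma$. So neither window law depends on $\sigma$. ∎

**Proof of Theorem 5.1.** We first bound the information in the actions and the $Y$-process. We then make the rest of the state uninformative.

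*Information in one trajectory.* Condition on the actions in a round. If $Y$ is overwritten, the new sign has mean $\sigma y$, where:

- $y=b\eta^{c_1/2}$ if all $c+1$ actions are $1$;
- $y=-b\eta^{c_1/2}/(B-1)$ if only the first action is $0$;
- $y=0$ otherwise.

Thus $\mathbb Ey^2=b^2\eta^{c_1}B^{-c}/(B-1)$. For $|y|\le1/2$, the relative entropy between signs of means $y$ and $-y$ is $y\log\frac{1+y}{1-y}\le3y^2$. By convexity and the chain rule, the laws of one action-and-$Y$ trajectory under $\sigma=\pm1$ have relative entropy at most
$$
I=3Ns\,b^2\eta^{c_1}B^{-c}.
$$

*Hiding $X$.* At each time, append to $X$ a fresh uniform index in $\{1,\dots,L\}$. Relabel the resulting pairs by a bijection, and let the state consist of $Y$ and the label. Each fixed choice of bijections gives a finite MDP with the same value, residual shift and density ratio bounds. By data processing, its retention is still at most $\eta$.

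Now draw the bijections uniformly, and independently across times. With probability at least $1-(T+1)n^2/L$, the $n$ indices at each time are distinct. This event is independent of the latent trajectories. Given the event, the observed labels are uniform tuples of distinct labels, independent of those trajectories.

By Pinsker's inequality, the two mixture laws of the full dataset are therefore within total variation distance
$$
\sqrt{nI/2}+2(T+1)n^2/L .
$$
If the two values differ by more than $2\varepsilon$, an $\varepsilon$-accurate estimator forces this distance to be at least $1/2$. Letting $L\to\infty$ gives
$$
n\ge1/(2I).\tag{18}
$$

*Part (a).* Take $N=1$, $c_1=c$ and $b=4\varepsilon\eta^{-c/2}\le1/2$. The values differ by $4\varepsilon$, and (17) gives $\Delta\le10\varepsilon^2\Lambda_c$. Here $I=48\varepsilon^2B^{-c}$, so (18) proves the claim.

*Part (b).* Take $b=1/2$. Let $c_1\ge1$ be the largest integer with $\eta^{c_1/2}\ge8\varepsilon$. The assumption on $T$ gives $c_1+1\le T$. Let $c\ge c_1$ be the largest integer with $\lceil\eta^{c_1-c}\rceil(c+1)\le T$, and put $N=\lceil1/s\rceil$.

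Then $1\le Ns\le2$. By (16), the values differ by at least $4\varepsilon(1-1/e)>2\varepsilon$. The maximality of $c_1$ and $c$ gives
$$
\eta^{c_1}<\frac{64\varepsilon^2}\eta,\qquad \eta^{c_1-c}>\frac{\eta T}{2(c+2)} .
$$
Consequently,
$$
I\le\frac{96\,\varepsilon^2}{\eta B^c},\qquad B^c=(\eta^{-c})^\theta\ge\Big(\frac{\eta^2T}{128(c+2)\varepsilon^2}\Big)^\theta .
$$
Since $\eta^{-c}\le T/\varepsilon^2$, we have $c\le\log(T/\varepsilon^2)/\log(1/\eta)$. Substituting into (18) completes the proof. ∎

### B.6 The Bias of Ordinary Clipping

**Proof of Proposition 3.1.** There is one initial state, with actions $\pm1$. The behavior policy chooses uniformly between them, and the evaluation policy chooses $+1$. The policies agree at all later times.

The state $S_1$ is a sign with mean $A_0/2$. It is copied unchanged until time $T-1$. It is then multiplied by an independent sign of mean $\sqrt\eta$ to give $S_T$. The only reward is $(1+S_T)/2$, so $J=1/2+\sqrt\eta/4$.

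The abstraction records the time. It also records the sign, except at time $T-1$. Its retention is $\eta$ by [4], and its residual shift is at most $\log\frac32$. The abstract process is second-order Markov under both policies, since $Z_{T-2}$ determines the one hidden state.

Clipped STAR weights the last transition by $\rho_{T-c:T-1}$, which equals one when $c<T$. The estimated transition out of the single abstract state at time $T-1$ therefore converges to the behavior law of $S_T$, which is uniform. The estimate converges to $1/2$. ∎
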